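\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\begin{document}

\title{A Short Convergence Proof for Graph Exploration in Multi-agent Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that the graph exploration algorithm of
Zhaikhan and Sayed converges to the optimal policy. The original proof
expands the variance of a Q-estimate and controls the resulting covariances
by induction. We instead replay an agent's trajectory from one high and one
low initial table. Q-learning preserves order, and the gap between the two
runs directly bounds the probability of every action from below. This single
lemma replaces the three original ones. It also shows that the behavioral
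policy becomes optimal, and that the learning rate may depend on time alone.
\end{abstract}

\section{Introduction}

A reinforcement learning agent can only learn the value of actions that it
tries. Convergence theorems for Q-learning therefore assume that each
state-action pair is tried infinitely often, and it falls to the exploration
strategy to make this true. A classical solution is to lower the temperature
of a Boltzmann policy slowly, according to the number of visits to the
current state \cite{SJLS}.

The Graph Exploration Algorithm (GEA) of Zhaikhan and Sayed \cite{ZS} does
without these counters. Its agents are placed on a graph, and each sets its
temperature from the disagreement among the Q-estimates in its neighborhood.
Theorem~1 of \cite{ZS} states that GEA converges to the optimal policy. The
difficulty is to show that the disagreement cannot vanish so quickly that an
agent stops exploring.

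In this work, we settle this difficulty by a comparison. Feed the same data
to two copies of Q-learning, one started above the other. The first copy stays
above the second, and an update with learning rate $\mu$ closes at most a
fraction $\mu$ of the gap. With fixed positive probability a random initial
table starts above both copies, and likewise below both. Whatever value a
neighbor holds, it is far from one of these two outcomes. The expected
disagreement is therefore at least a constant times the squared gap.

This is the content of Lemma~\ref{lem:main}, our only lemma. The rest of the
proof uses two classical results, on which the original proof also rests:
the convergence of single-agent Q-learning under sufficient sampling, and the
conditional Borel--Cantelli lemma.

\section{Related work}

To our knowledge, the only earlier proof is that of \cite{ZS}, whose arXiv
version we refer to throughout. Its Appendix~A has three lemmas. The first
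unrolls the Q-learning recursion and expands its variance. The second is an
induction on the correlations between initial and later table entries. The
third computes the mean of a sample variance of non-identically distributed
variables. A visitation lemma from \cite{SJLS} then completes the argument.
We keep the idea of \cite{ZS} that slow decay of the disagreement sustains
exploration, but we use none of these four lemmas. Our proof has no unrolled
recursion and no covariances. It also permits a learning rate equal to one,
for which the lower bound derived in the first lemma becomes zero.

The passage from a harmonic lower bound on action probabilities to infinitely
many visits is due to Singh, Jaakkola, Littman and Szepesv\'ari \cite{SJLS};
we include its short proof. Order preservation is a familiar tool for
Q-learning, where it is used to bound errors from above
\cite{Tsitsiklis,Wainwright}. Here it bounds disagreement from below. Reading
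the logarithm of a decaying table as a visit counter also appears in
\cite{DORA}.

For learning rates indexed by time, Rokhlin \cite{Rokhlin} uses the
conditional Borel--Cantelli lemma to verify sufficient sampling when action
probabilities are bounded away from zero. Singh et al.\ \cite{SCMBB} treat
Boltzmann policies with a prescribed temperature schedule. Neither setting
includes GEA, whose temperature is driven by the data and tends to zero.

\section{Markov Decision Process (MDP)}

Each of $K$ agents acts in its own copy of one MDP, with finite state space
$\mathcal S$, finite action space $\mathcal A$ of size $A$, transition
probabilities $\mathcal P(s'|s,a)$, rewards $r(s,a,s')$, and discount factor
$\gamma\in(0,1)$. A \emph{table} is a real function on
$\mathcal S\times\mathcal A$. Inequalities between tables are entrywise, and
a number is identified with a constant table.

Let $Q^\star(s,a)$ be the largest expected discounted return attainable after
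taking action $a$ in state $s$. An action is \emph{optimal} at $s$ if it
maximizes $Q^\star(s,\cdot)$. A policy that uses only optimal actions is an
optimal policy $\pi^\star$.

\subsection{Single agent Q-learning}

After a transition $(s_n,a_n,s_{n+1})$ with reward $r_n$, Q-learning with
rate $\mu_n\in[0,1]$ changes one entry:
\begin{align}
\label{eq:update}
Q_{n+1}(s_n,a_n)={}&(1-\mu_n)Q_n(s_n,a_n)\nonumber\\
&+\mu_n\Bigl(r_n+\gamma\max_b Q_n(s_{n+1},b)\Bigr).
\end{align}
The coefficients $1-\mu_n$ and $\gamma\mu_n$ are nonnegative and not both
zero. Hence two tables that receive the same update satisfy
\begin{equation}
\label{eq:order}
\begin{aligned}
Q_n\le Q'_n&\ \Longrightarrow\ Q_{n+1}\le Q'_{n+1},\\
Q_n< Q'_n&\ \Longrightarrow\ Q_{n+1}< Q'_{n+1}.
\end{aligned}
\end{equation}
The two results that we quote are the following.

\begin{fact}[\textbf{Q-learning} \cite{WD,Tsitsiklis,BT}]
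\label{fact:Q}
Let $(s_n,a_n,\mu_n)$ be adapted to a filtration $(\mathcal G_n)$, with
$\mu_n\in[0,1]$, and let $s_{n+1}$ have law $\mathcal P(\cdot|s_n,a_n)$ given
$\mathcal G_n$. Suppose that, almost surely, $\sum_n\mu_n^2<\infty$ and every
pair $(s,a)$ satisfies
\begin{equation}
\label{eq:sampling}
\sum_n\mu_n\,\mathbb I(s_n=s,\ a_n=a)=\infty .
\end{equation}
Then, for any bounded $\mathcal G_0$-measurable table $Q_0$, the iterates
\eqref{eq:update} converge to $Q^\star$ almost surely.
\end{fact}

\begin{fact}[\textbf{Conditional Borel--Cantelli} \cite{Freedman}]
\label{fact:BC}
Let $(\mathcal F_n)$ be a filtration and let $X_n\in[0,1]$ be
$\mathcal F_{n+1}$-measurable. Almost surely, if
$\sum_n\mathbb E[X_n|\mathcal F_n]=\infty$, then $\sum_nX_n=\infty$.
\end{fact}

\section{Exploration Strategy}

We now recall GEA. Agent $k$ runs \eqref{eq:update} along its own trajectory
$(s_{k,n},a_{k,n})$ with rates $\mu_{k,n}=\alpha_{k,n}(s_{k,n},a_{k,n})$,
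producing tables $\widehat Q_{k,n}$. The initial entries have a law
$\mathcal M$ with variance $\sigma_q^2$. The neighborhood $\mathcal N_k$ has
$N_k$ members and, as in the proof in \cite{ZS}, includes $k$. The formulas
below presuppose $N_k\ge2$ and $\sigma_q^2>0$.

Let $\sigma^2_{k,n}(s,a)$ be the sample variance, with divisor $N_k-1$, of
the values $\widehat Q_{\ell,n}(s,a)$, $\ell\in\mathcal N_k$. With
$\widetilde Q_{k,n}\triangleq\widehat Q_{k,n}+\sigma_{k,n}$, the behavioral
policy is
\begin{equation}
\label{eq:policy}
\eta_{k,n}(a|s)=
\frac{\exp\bigl(\beta_{k,n}(s)\widetilde Q_{k,n}(s,a)\bigr)}
{\sum_b\exp\bigl(\beta_{k,n}(s)\widetilde Q_{k,n}(s,b)\bigr)}.
\end{equation}

The exact construction of $\beta_{k,n}$ averages $\sigma^2_{k,n}$ over the
initial tables while the history is held fixed. To write this out, define the
\emph{replay} $Q^q_{\ell,n}$ as the result of applying to a table $q$ the
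first $n$ updates of agent $\ell$, with their recorded transitions and rates.
Then
\begin{equation}
\label{eq:v}
v_{k,n}(s,a)\triangleq\mathbb E_q\,\operatorname{svar}
\bigl(Q^{q_\ell}_{\ell,n}(s,a):\ell\in\mathcal N_k\bigr),
\end{equation}
where $\operatorname{svar}$ is the sample variance and $\mathbb E_q$ averages
over tables $q_\ell$ whose entries are all independent with law $\mathcal M$.
Set
\begin{align}
\psi_{k,n}(s)&\triangleq
\prod_{b\in\mathcal A}\frac{\sigma_q^2}{N_k\,v_{k,n}(s,b)},\label{eq:psi}\\
\beta_{k,n}(s)&\triangleq
\frac{\ln\log_\lambda\max\{\psi_{k,n}(s),\lambda\}}{D_{k,n}(s)},
\label{eq:beta}
\end{align}
where $\lambda>1$ and $D_{k,n}(s)$ is the maximum minus the minimum of
$\widetilde Q_{k,n}(s,\cdot)$. If $D_{k,n}(s)=0$, then \eqref{eq:policy} is
uniform at any temperature, and we put $\beta_{k,n}(s)=0$.

Let $\mathcal F_n$ contain the initial tables and everything observed in the
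network before the actions at time $n$ are drawn. The rates
$\alpha_{k,n}(s,a)$ are $\mathcal F_n$-measurable. Given $\mathcal F_n$, the
pair $(a_{k,n},s_{k,n+1})$ equals $(a,s')$ with probability
$\eta_{k,n}(a|s_{k,n})\mathcal P(s'|s_{k,n},a)$.

\subsection{Relation to the original notation}

The quantity \eqref{eq:v} is denoted
$\mathbb E[\sigma_{k,n}^2(s,a)|\widetilde{\mathcal H}_{k,n}]$ in \cite{ZS}.
That paper stipulates that the expectation is over the initial estimates, and
its proof keeps them independent with law $\mathcal M$ once the history is
fixed. Equation \eqref{eq:v} spells out this convention; it is not a
posterior mean.

Formula \eqref{eq:beta} is printed in \cite{ZS} with a number $\alpha\le1/4$
in place of $\lambda$. We correct this to $\lambda=1/\alpha$. The printed
expression is never positive and is undefined for $\psi\ge1$, whereas
\cite{ZS} states that $\beta\to\infty$ as the variances vanish. Moreover, the
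quantity bounded in Step~2 of its proof is $\log_{1/\alpha}\psi$. Our argument
allows every $\lambda>1$.

\section{Analysis and Discussions}

We work under the four assumptions of \cite{ZS}, in the following explicit
form.

\begin{assumption}[\textbf{Learning rate}]
\label{as:rate}
The rates lie in $[0,1]$. Almost surely, each agent $k$ has
$\sum_n\mu_{k,n}^2<\infty$, and if it visits a pair infinitely often, then
the rates used at that pair have infinite sum.
\end{assumption}

\begin{assumption}[\textbf{Initialization of Q-values}]
\label{as:init}
All initial entries are independent with law $\mathcal M$, which has mean zero
and is supported in a bounded interval $[-M,M]$.
\end{assumption}

\begin{assumption}[\textbf{Transition probability}]
\label{as:trans}
For each nonempty proper subset $\mathcal S'$ of $\mathcal S$, some
$s\in\mathcal S'$, $s'\notin\mathcal S'$ and $a\in\mathcal A$ satisfy
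$\mathcal P(s'|s,a)>0$.
\end{assumption}

\begin{assumption}[\textbf{Rewards}]
\label{as:reward}
The function $r$ is bounded.
\end{assumption}

Assumption~\ref{as:trans} asks for the condition of \cite{ZS} only for a set
and its complement. Assumption~\ref{as:rate} does not suppose that any given
pair is visited; for example, it holds if the rate is $1/j$ at the $j$-th
visit to each pair. The range $[0,1]$ and the summation over visit times are
implicit in \cite{ZS}, whose proof needs both. We return to summation over
all times below.

\begin{theorem}[\textbf{Convergence to the optimal policy}]
\label{thm:main}
Under Assumptions \ref{as:rate}--\ref{as:reward} and the exact construction
\eqref{eq:beta}, the following hold almost surely for every agent $k$.
\begin{enumerate}
\item[(i)] Every state-action pair is visited infinitely often.
\item[(ii)] $\widehat Q_{k,n}\to Q^\star$, and for all large $n$ every policy
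that is greedy for $\widehat Q_{k,n}$ is optimal.
\item[(iii)] $\eta_{k,n}(a|s)\to0$ whenever $a$ is not optimal at $s$. In
particular, $\eta_{k,n}\to\pi^\star$ if the optimal policy is unique.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

Parts (i) and (ii) are the conclusions reached in \cite{ZS}. Part (iii) is
discussed there informally. With it, the theorem holds whether convergence
refers to the learned policy or to the policy that is played.

The condition $\sum_n\alpha_{k,n}(s,a)=\infty$ is not enough by itself if the
sum includes times when $(s,a)$ is not visited. Take two states, let the next
state be uniform under every action, and let $\alpha_{k,n}(s,a)$ be $0$ for
$s=s_{k,n}$ and $1/(n+1)$ otherwise. Then no entry ever changes. The natural
case of this reading, however, is a decreasing schedule common to all pairs,
which needs no counters at all. Infinitely many visits then no longer imply
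\eqref{eq:sampling}, but our lemma still gives convergence.

\begin{theorem}[\textbf{Learning rates without counters}]
\label{thm:clock}
Theorem~\ref{thm:main} remains true if Assumption~\ref{as:rate} is replaced
by the following: for each $k$, the sequence $\mu_{k,n}\in[0,1]$ is
deterministic and nonincreasing, with $\sum_n\mu_{k,n}=\infty$ and
$\sum_n\mu_{k,n}^2<\infty$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:clock}.
\end{proof}

\section{Conclusion}

GEA keeps exploring because Q-learning preserves order and forgets its initial
table slowly. Comparing two runs turns this observation into a convergence
proof. Like the theorem of \cite{ZS}, our results concern finite MDPs and the
exact temperature. They do not cover the implementation that substitutes
$\sigma^2_{k,n}$ for $v_{k,n}$, which would be a natural next case to study.

\appendices

\section{Proof of Theorem \ref{thm:main}}
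\label{app:main}

Fix an agent $k$ and drop its index. The total learning rate that it has spent
at state $s$ before time $n$ is
\[
\tau_n(s)\triangleq\sum_{i<n}\mu_i\,\mathbb I(s_i=s).
\]

\begin{lemma}[\textbf{Action probabilities}]
\label{lem:main}
On every sample path with $\mu_n\in[0,1]$ and $\mu_n\to0$, there is $c>0$,
depending on the path, such that
\[
\eta_n(a|s)\ge\frac{c}{1+\tau_n(s)}\qquad\text{for all }n,s,a.
\]
\end{lemma}

\begin{proof}
Since $\mathcal M$ has mean zero and positive variance, there are
$\epsilon,p>0$ such that a random initial table $q$ satisfies each of
$q\ge\epsilon$ and $q\le-\epsilon$ with probability at least $p$. Let $U_n$
and $L_n$ be the agent's replays from the constant tables $\epsilon$ and
$-\epsilon$, and let $g_n\triangleq U_n-L_n$.

By \eqref{eq:order}, $g_n>0$ for all $n$. By \eqref{eq:update}, the only entry
that changes at time $n$ satisfies
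\[
g_{n+1}(s_n,a_n)\ge(1-\mu_n)\,g_n(s_n,a_n).
\]
From some time $n_0$ on we have $\mu_n\le1/2$, and so
$1-\mu_n\ge e^{-2\mu_n}$. If $c_0>0$ is the smallest entry of
$g_0,\dots,g_{n_0}$, it follows that
\begin{equation}
\label{eq:gap}
g_n(s,b)\ge c_0\,e^{-2\tau_n(s)}\qquad\text{for all }n,s,b.
\end{equation}

Next, choose a neighbor $\ell\ne k$ and consider the two values
$x=Q^{q_k}_{k,n}(s,b)$ and $y=Q^{q_\ell}_{\ell,n}(s,b)$ in \eqref{eq:v}. Fix
$q_\ell$, and hence $y$. By \eqref{eq:order}, each of the events
$x\ge U_n(s,b)$ and $x\le L_n(s,b)$ has probability at least $p$ over $q_k$.
Wherever $y$ lies, one of these events forces $|x-y|\ge g_n(s,b)/2$. Any $N_k$
numbers that include $x$ and $y$ have sample variance at least
$(x-y)^2/(2N_k)$. Thus
\begin{equation}
\label{eq:vlower}
v_n(s,b)\ge\frac{p\,g_n(s,b)^2}{8N_k}>0.
\end{equation}
This holds for every finite history, so \eqref{eq:psi} is well defined.

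Substituting \eqref{eq:gap} and \eqref{eq:vlower} into \eqref{eq:psi} gives
$\ln\psi_n(s)\le C+4A\tau_n(s)$, with $C$ independent of $n$ and $s$. The
lemma follows, since \eqref{eq:policy} and \eqref{eq:beta} give
\[
\eta_n(a|s)\ge\frac{e^{-\beta_n(s)D_n(s)}}{A}
\ge\frac{1}{A\max\{1,\log_\lambda\psi_n(s)\}}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
(i) Lemma~\ref{lem:main} applies almost surely, because
$\sum_n\mu_n^2<\infty$. Let $\mathcal S_\infty$ be the set of states visited
infinitely often, which is nonempty. For a triple with $\mathcal P(s'|s,a)>0$,
let $X_n$ be the indicator of $(s_n,a_n,s_{n+1})=(s,a,s')$. If $n$ is the time
of the $j$-th visit to $s$, then $\tau_n(s)\le j-1$, so
\[
\mathbb E[X_n|\mathcal F_n]=\eta_n(a|s)\mathcal P(s'|s,a)
\ge\frac{c\,\mathcal P(s'|s,a)}{j}.
\]
These terms have infinite sum when $s\in\mathcal S_\infty$.
Fact~\ref{fact:BC} needs only this pathwise divergence, so the dependence of
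$c$ on the path is harmless. Almost surely, then, each of the finitely many
possible transitions from a state in $\mathcal S_\infty$ occurs infinitely
often. No such transition can leave $\mathcal S_\infty$, and
Assumption~\ref{as:trans} gives $\mathcal S_\infty=\mathcal S$. Every pair
$(s,a)$ has a possible successor, so (i) follows.

(ii) Part (i) and Assumption~\ref{as:rate} give \eqref{eq:sampling}.
Fact~\ref{fact:Q}, with $\mathcal G_n$ generated by $\mathcal F_n$ and $a_n$,
yields $\widehat Q_n\to Q^\star$. As there are finitely many pairs, eventually
every maximizer of $\widehat Q_n(s,\cdot)$ maximizes $Q^\star(s,\cdot)$.

(iii) Fact~\ref{fact:Q} applies equally to each agent's replays from $-M$ and
$M$. By \eqref{eq:order}, all replays from tables in between converge to
$Q^\star$ uniformly. Hence $\sigma_n\to0$ and $v_n\to0$, so that
$\widetilde Q_n\to Q^\star$ and $\psi_n(s)\to\infty$. Suppose that $a^\star$
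is optimal at $s$ and $a$ is not. Then both $D_n(s)$ and
$\Delta_n\triangleq\widetilde Q_n(s,a^\star)-\widetilde Q_n(s,a)$ have finite
positive limits. Therefore $\beta_n(s)\to\infty$ and
$\eta_n(a|s)\le e^{-\beta_n(s)\Delta_n}\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:clock}}
\label{app:clock}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:clock}}]
We repeat part (i) with each visit weighted by its rate. Let
$\mathcal S_\infty$ now be the set of states with $\tau_n(s)\to\infty$. It is
nonempty because $\sum_n\mu_n=\infty$. With $X_n$ as before,
Lemma~\ref{lem:main} and the inequality $u\ge\ln(1+u)$ give
\begin{align*}
\mathbb E[\mu_nX_n|\mathcal F_n]
&\ge c\,\mathcal P(s'|s,a)\,\frac{\tau_{n+1}(s)-\tau_n(s)}{1+\tau_n(s)}\\
&\ge c\,\mathcal P(s'|s,a)\,\ln\frac{1+\tau_{n+1}(s)}{1+\tau_n(s)}.
\end{align*}
For $s\in\mathcal S_\infty$ the logarithms telescope to infinity, so
$\sum_n\mu_nX_n=\infty$ by Fact~\ref{fact:BC}. The differences
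$\mu_n-\mu_{n+1}$ are nonnegative and sum to at most one. Hence
\[
\lim_n\tau_n(s')\ge\sum_n\mu_{n+1}X_n\ge\sum_n\mu_nX_n-1=\infty,
\]
that is, $s'\in\mathcal S_\infty$. Assumption~\ref{as:trans} again gives
$\mathcal S_\infty=\mathcal S$. Thus \eqref{eq:sampling} holds for every pair,
which implies (i). Parts (ii) and (iii) follow from \eqref{eq:sampling} as
before.
\end{proof}

\end{document}
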